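\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}[1]{\mathbf{#1}}

\title{Aggregating over Dominated Points with Half as Many Logarithms
for Monoids of Small Height}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sroka and Tyszkiewicz showed that, for constant $m$, aggregation over
dominated points in $\RR^m$ can be expressed by $O(1)$ sorts, scans, zips and
flat maps, on lists of $O(n\log^{m-1}n)$ tuples.

We refine this theorem in terms of the height $h$ of the commutative monoid of
weights, which is the number of times a running aggregate can change. Assuming
that a bound on the height is known and that weights can be tested for
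equality, we give a deterministic algorithm with $O(1)$ of the same operations
and lists of $O(n\log^{\lfloor m/2\rfloor-1+\varepsilon}n\cdot
\log^{\lceil m/2\rceil}(h+1))$ tuples, for any constants $m\ge2$ and
$\varepsilon>0$. Its lists never exceed the earlier bound, and are
asymptotically shorter whenever $h=n^{o(1)}$.

For polylogarithmic height, which covers bitwise disjunction and greatest
common divisor of $O(\log n)$-bit numbers, the exponent drops from $m-1$ to
$\lfloor m/2\rfloor-1+\varepsilon$. Over the class of all such monoids this is
optimal up to $\varepsilon$, for programs that treat weights as opaque values.

Exact counting has unbounded height and gains nothing. However, we compute
dominance counts with relative error $\delta$ deterministically within the
above bound, with $1/\delta$ in place of $h$.
\end{abstract}

\section{Introduction}

This paper asks how much data must be generated when a multidimensional
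aggregation is expressed by a constant number of one-dimensional ones.

The input consists of data points $D$ and queries $Q$, with $n=|D|+|Q|\ge2$.
Each $d\in D$ has a weight $w(d)$ in a commutative monoid $(A,\oplus,e)$. Each
query matches some of the data points, and its \emph{answer} is the aggregate
of their weights. Logarithms are binary.

\subsection{Prefix aggregation as a parallel primitive}

If the points lie on a line and a query matches everything to its left, the
answers are produced by a sort and a prefix aggregation, or scan.
Blelloch~\cite{blelloch} demonstrated that many parallel algorithms can be
assembled from scans. Such an algorithm runs on any architecture that
implements its primitives. When the number of instructions is constant, its
cost is governed by the length of the lists it creates.

\subsection{Aggregation over dominated points and height}

For $x,y\in\RR^m$ write $x<y$ if $x_i<y_i$ for all $i$. In aggregation over
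dominated points, the answer to $q$ is $\bigoplus_{d<q}w(d)$. Sroka and
Tyszkiewicz~\cite{ST} survey its applications and prove that, for constant $m$,
it takes $O(1)$ sorts, scans, zips and flat maps on lists of
$O(n\log^{m-1}n)$ tuples.

Their algorithm generates the same tuples whatever the weights are. We use the
fact that for many operations a running aggregate seldom changes.

\begin{definition}[Height]
A sequence $s_0,s_1,\ldots$ in $A$ is \emph{growing} if each $s_{k+1}$ equals
$s_k\oplus w_k$ for some $w_k\in A$. The monoid has \emph{height at most $h$}
if every growing sequence has at most $h$ indices with $s_{k+1}\ne s_k$. We
allow $h=\infty$.\qed
\end{definition}

Disjunction has height $1$. Bitwise disjunction, bitwise conjunction and
greatest common divisor of $O(\log n)$-bit numbers have height $O(\log n)$.
On $\{0,\ldots,T\}$, both maximum and addition truncated at $T$ have height
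$T$. Heights add under direct products.

\subsection{Our contribution}

Our main result is as follows.

\begin{theorem}\label{main}
Let $m\ge2$ and $\varepsilon>0$ be constants. Let $A$ be a commutative monoid
with an equality test and height at most $h$, where $1\le h\le\infty$ is given.
Put $H=\min\{\log n,\log(h+1)\}$. Aggregation over dominated points in $\RR^m$
can be computed deterministically by $O(1)$ sorts, scans, zips and flat maps,
on lists of
\[
O\Bigl(n\,\Bigl(\frac{\log n}{H}\Bigr)^{\lfloor m/2\rfloor-1+\varepsilon}
H^{m-1}\Bigr)
\]
tuples. The constants depend only on $m$ and $\varepsilon$.
\end{theorem}

For $h\ge n$ this is the bound of~\cite{ST}. For $h=n^{o(1)}$ and
$\varepsilon<1$ it is $o(n\log^{m-1}n)$. For polylogarithmic $h$ we obtain
$O(n\log^{\lfloor m/2\rfloor-1+\varepsilon}n)$, by applying the theorem with
$\varepsilon/2$. In six dimensions, for example, $\log^5n$ becomes
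$\log^{2+\varepsilon}n$.

The theorem does not improve exact counting, or maximum over unrestricted
weights. Counting does benefit once a small relative error is allowed.

\begin{theorem}\label{approx}
Let $m\ge2$ and $\varepsilon>0$ be constants, let $0<\delta\le1/2$, and let
the weights be nonnegative integers of $O(\log n)$ bits. For every query $q$,
a number between $(1-\delta)\sum_{d<q}w(d)$ and $\sum_{d<q}w(d)$ can be
computed deterministically by $O(1)$ of the same operations, on lists of
$O(n\log^{\lfloor m/2\rfloor-1+\varepsilon}n\cdot
\log^{\lceil m/2\rceil}(1/\delta))$ tuples.
\end{theorem}

The exponent $\lfloor m/2\rfloor-1$ cannot be lowered in the following sense.
Call a program \emph{generic} if each tuple holds $O(1)$ elements of $A$, and
elements of $A$ are obtained only from $e$ and the input weights, by copying
and applying $\oplus$. Both the algorithm of~\cite{ST} and that of
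Theorem~\ref{main} are generic.

\begin{theorem}\label{lower}
Let $m\ge4$ be constant. For infinitely many $n$ there are a monoid of height
$O(\log^{\lfloor m/2\rfloor-1}n)$ and an input of size $n$ on which every
correct generic program creates lists of total length
$\Omega(n(\log n/\log\log n)^{\lfloor m/2\rfloor-1})$.
\end{theorem}

Theorem~\ref{lower} is Chazelle's argument for boxes~\cite{chazelle}, with
attention paid to the height. The new results are the upper bounds.

The closest earlier work is~\cite{ST}, whose algorithm is also the last step of
ours. Even without the restriction to $O(1)$ primitives, the published
sequential bounds known to us have exponent $m-O(1)$. They include
$O(n\log^{m-1}n)$ by multidimensional divide and conquer~\cite{bentley},
$O(n\log^{m-2+1/m}n)$ for counting~\cite{CP}, and $O(n\log^{m-3}n)$ expected
time for disjunction when $m\ge4$~\cite{CLP}. The MPC algorithms of Hu, Tao
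and Yi~\cite{HTY} and of Tao~\cite{tao} obtain low loads by solving large
subproblems inside one machine. Our primitives do not offer this, and we do not
claim to improve those loads.

Coarse grids and repeated reduction to rank space are standard tools of range
searching~\cite{ABR,CLP}. Our assignment of directions to grid points is akin
to the splitting of an antichain into parts with injective projections, used by
Engel, Mitsis, Pelekis and Reiher~\cite{EMPR}.

\section{Primitives}

\subsection{Data model}

We work with the immutable lists of~\cite{ST}. A tuple holds a constant number
of input coordinates, elements of $A$ and $O(\log n)$-bit integers. Local
functions act on a constant number of tuples and may use $n$ and $h$. Several
lists can be kept as tagged parts of one list, so that concatenation amounts to
changing tags.

We solve many instances at once.

\begin{definition}[Batch]
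A \emph{batch} is a list of \emph{records}. A record is a data point or a
query, and has an identifier, a group name, $m$ nonnegative integer coordinates
and a weight, which is $e$ for queries. The answer to a query is the aggregate
of the weights of the data points of its own group that it dominates.

A \emph{reduction} builds a new batch, and later recovers the old answers from
the new ones, by $O(1)$ primitives.\qed
\end{definition}

A coordinate \emph{has $b$ bits} if all its values are below $2^b$. The union
of several batches is taken with their group names kept distinct.

\subsection{Primitives and macros}

The primitives are those of~\cite{ST}. The operation $\op{sort}$ orders a list,
$\op{flatmap}$ replaces each tuple by a list computed from it, and $\op{zip}$
combines lists position by position. The operation $\op{scan}$ computes all
prefix aggregates under an associative operation. Its segmented version
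$\op{sscan}$ restarts whenever a key changes, and is expressible by
$\op{scan}$~\cite{blelloch}.

The following macros take $O(1)$ primitives on lists of linear length.
\begin{itemize}
\item $\op{lookup}$ gives each tuple the table entry with its key. Sort by key
with table entries first, and apply $\op{sscan}$ with the operation that keeps
its left argument.
\item $\op{total}$ gives each tuple the aggregate of all tuples with its key.
Sort, apply $\op{sscan}$, reverse the order and copy the first value of each
segment along it.
\item $\op{rank}$ replaces a coordinate by the number of records of the same
group with a strictly smaller value. It is a segmented prefix sum of ones,
whose first value in each run of ties is decreased by one and copied along the
run. It preserves dominance.
\end{itemize}

We use the theorem of~\cite{ST} in the following form.

\begin{lemma}\label{base}
A batch of $N$ records whose coordinates have $\lambda=O(\log n)$ bits can be
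answered by $O(1)$ primitives on lists of length $O(N\lambda^{m-1})$.
\end{lemma}
\begin{proof}
Copy a data point $d$ once for each tuple of strings
$(\pi_1,\ldots,\pi_{m-1})$ such that $\pi_i0$ is a prefix of $d_i$ for all
$i<m$. Do the same for queries, with $\pi_i1$. Then $d$ and $q$ share one tuple
if $d_i<q_i$ for all $i<m$, namely that of their longest common prefixes, and
otherwise none. Sort by group, tuple and last coordinate, with queries first in
a tie. Apply $\op{sscan}$ with the group and tuple as key, and then
$\op{total}$ by identifier.
\end{proof}

\section{Checking dominance along a single path}\label{tools}

We develop two reductions that shorten coordinates. Throughout this section and
the next, $h$ is finite. Note that
\begin{equation}\label{anti}
s\oplus w\oplus w'=s\quad\text{implies}\quad s\oplus w=s,
\end{equation}
since otherwise $s,\ s\oplus w,\ s,\ s\oplus w,\ldots$ would be a growing
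sequence with infinitely many changes.

\subsection{One long coordinate}

\begin{lemma}[Compression]\label{compress}
Let $h<2^b$, and suppose that all coordinates of a batch other than the $i$-th
have $b$ bits. The batch reduces, with lists of linear length, to one in which
coordinate $i$ has $mb$ bits, the other coordinates are unchanged, and each
group has at most $2^{2mb}$ records. No new groups are created.
\end{lemma}
\begin{proof}
Take the data points of one group that agree outside coordinate $i$, and sort
them by that coordinate. Let $s_0=e,s_1,s_2,\ldots$ be their prefix aggregates.
Keep the $k$-th point only if $s_k\ne s_{k-1}$, and add to its weight the
weights of the points dropped since the previous kept one. The first $k$
positions now aggregate to $s_{k'}$, where $k'\le k$ is the last kept position,
or $0$. Since $s_{k'}=s_k$, no answer changes.

A group retains at most $h2^{(m-1)b}<2^{mb}$ data points. Replace coordinate
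$i$ of every record by the number of retained data points of its group that are
strictly smaller in this coordinate. This preserves the truth of $d_i<q_i$.
Finally, keep one query for each group and vector of coordinates, which leaves
at most $2^{(2m-1)b}$ per group. The others obtain their answers by
$\op{lookup}$.
\end{proof}

\subsection{Directions in a grid}

Let $\Phi$ be a function on $\{0,\ldots,B\}^a$ that changes value at most $Y$
times along each axis-parallel line. Write $\one_i$ for the $i$-th unit vector,
and put $v_j=\one_1+\cdots+\one_j$, with $v_0=0$.

The \emph{direction} $\kappa(z)$ of $z\in\{0,\ldots,B-1\}^a$ is the least
$j\ge1$ with $\Phi(z+v_j)\ne\Phi(z+v_{j-1})$, or $0$ if there is none.

Let $z[i{:=}y]$ be $z$ with coordinate $i$ set to $y$. Define $\iota_i(z)$ as
the number of $y\in\{1,\ldots,z_i\}$ such that
\[
\Phi(z[i{:=}y]+v_j)\ne\Phi(z[i{:=}y-1]+v_j)
\quad\text{for some }j\in\{0,\ldots,a\}.
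\]
Thus $\iota_i(z)\le(a+1)Y$, however large $B$ is. This small number can often
stand in for $z_i$.

\begin{lemma}\label{grid}
Let $z,z'$ agree outside coordinate $i$. If $\kappa(z)\ne\kappa(z')$ or
$\kappa(z)=i$, then $z_i<z'_i$ holds exactly when $\iota_i(z)<\iota_i(z')$.
\end{lemma}
\begin{proof}
The function $\iota_i$ is nondecreasing along the line, which gives one
implication. Suppose $z_i<z'_i$ and $\iota_i(z)=\iota_i(z')$. Then for every
$j$ the value $\Phi(z[i{:=}y]+v_j)$ is constant for $z_i\le y\le z'_i$. Hence
$\kappa(z)=\kappa(z')$. Moreover,
\[
\Phi(z+v_i)=\Phi((z+\one_i)+v_{i-1})=\Phi(z+v_{i-1}),
\]
so $\kappa(z)\ne i$. This contradicts the assumption.
\end{proof}

\subsection{Several long coordinates}\label{split}

Let $K,b,\lambda$ be positive integers with $h<2^\lambda$ and
$K\le\lambda\le b$. Consider a batch of $N$ records with a set $G$ of $a\ge2$
\emph{long} coordinates, numbered $1,\ldots,a$ for convenience. They have $Kb$
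bits, read as $K$ digits in base $B=2^b$, most significant first. The remaining
coordinates have $\lambda$ bits and form the \emph{label} of a record. If
$a=m$, there is a single empty label, regarded as smaller than itself.

\paragraph{Cells.}
A \emph{shape} is a vector $t\in\{0,\ldots,K-1\}^a$. A \emph{cell} of shape $t$
is a maximal set of records of one group that share the first $t_i$ digits of
coordinate $i$, for all $i\in G$. For a record $x$ in it, $z(x)$ is the vector
of the next digits. A cell is \emph{heavy} if it has at least
$\theta=2^{5m^2b}$ records, and \emph{light} otherwise.

For a heavy cell, a label $u$ and $z\in\{0,\ldots,B\}^a$, let $f_u(z)$ be the
aggregate of the weights of all data points $d$ of the cell with label $u$ and
$z(d)<z$. Let $\Phi(z)$ be the vector $(f_u(z))_u$. Along an axis-parallel line
each $f_u$ is a growing sequence, so we may take $Y=h2^{(m-a)\lambda}$. This
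defines $\kappa$ and $\iota_i$ in the cell, and $\iota_i$ has $2m\lambda$ bits.
The direction of a record $x$ in the cell is $\kappa(z(x))$.

\paragraph{Paths.}
A \emph{node} is a cell together with a word over $G$. The \emph{path} of a
record $x$ starts at its cell of shape $0$, with the empty word. Suppose it has
reached a node whose cell has shape $t$. If the cell is light, the path ends.
Otherwise let $j$ be the direction of $x$. If $j=0$ or $t_j=K-1$, the path
ends. In the remaining case it moves to the cell of shape $t+\one_j$ that
contains $x$, and appends $j$ to the word.

A path therefore visits at most $aK$ of the $K^a$ shapes. A node determines its
predecessor, so the common nodes of two paths in one group form a nonempty
initial segment of both.

\paragraph{Copies.}
Call $(E,\alpha,\beta)$ \emph{admissible} if $\emptyset\ne E\subseteq G$,
$\alpha,\beta\in\{0,\ldots,a\}$, and
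\[
\alpha\ne\beta\quad\text{or}\quad\alpha\in E\quad\text{or}\quad E=G.
\]
The \emph{split} of the batch consists of new batches $X_E$, one for each
$E\subseteq G$. A record $x$ produces the following copies at each node $\nu$
of its path.
\begin{itemize}
\item If the cell is light, one copy goes to the group $\nu$ of
$X_\emptyset$. In this batch we apply $\op{rank}$ to all long coordinates.
\item If the cell is heavy, put $z=z(x)$. Take each admissible
$(E,\alpha,\beta)$ with $\alpha=\kappa(z)$ if $x$ is a data point, or with
$\beta=\kappa(z)$ if $x$ is a query. One copy goes to the group
$(\nu,\alpha,\beta,(z_j)_{j\in G\setminus E})$ of $X_E$. If $|E|\ge2$, each
coordinate $i\in E$ is replaced by $z_i$. If $E=\{i\}$, coordinate $i$ is
replaced by $\iota_i(z)$.
\end{itemize}
Weights and all other coordinates are unchanged.

\begin{lemma}\label{correct}
The answer to a query $q$ is the aggregate of the answers to its copies.
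\end{lemma}
\begin{proof}
Say that a data point $d$ is \emph{counted} in a new group if the group
contains copies of $d$ and $q$, and the latter dominates the former.

Suppose $d$ is counted in a group created at $\nu$. If the cell is light, then
$d<q$ and both paths end at $\nu$. If it is heavy, then $z_j(d)=z_j(q)$ for
$j\in G\setminus E$, and $z_i(d)<z_i(q)$ for $i\in E$. For $|E|=1$ this follows
from Lemma~\ref{grid}, which applies because $E\ne G$. Hence $d<q$ again.
Moreover, admissibility means that the two directions differ, or both equal
some $i\in E$, or both equal $0$. In each case $\nu$ is the last common node of
the two paths. So $d$ and $q$ determine $\nu$, $E$, $\alpha$ and $\beta$, and
$d$ is counted at most once.

Conversely, let $d<q$ be in the group of $q$, and let $\nu$ be their last
common node. If its cell is light, $d$ is counted. Otherwise let $\alpha,\beta$
be their directions and let $E=\{i:z_i(d)\ne z_i(q)\}$. Then $z_i(d)<z_i(q)$
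for $i\in E$. Hence $d$ is counted whenever $(E,\alpha,\beta)$ is admissible,
by Lemma~\ref{grid} if $|E|=1$. There are three cases.
\begin{itemize}
\item $\alpha\ne\beta$. Then $z(d)\ne z(q)$, and the triple is admissible.
\item $\alpha=\beta=j\ne0$. Then $j\in E$, and the triple is admissible.
Indeed, if $j\notin E$, then either $t_j=K-1$ and $d_j=q_j$, or the paths share
another node.
\item $\alpha=\beta=0$. The triple is admissible if $E=G$. Otherwise call $d$
\emph{lost}.
\end{itemize}

It remains to show that lost points do not affect the answer. All of them are
lost at the same node, the last on the path of $q$. Work in its cell and put
$z=z(q)$. Fix a label $u$ smaller than that of $q$ in every coordinate, and let
$l_u$ be the aggregate of the lost points with label $u$. These points
contribute to $f_u(z+v_a)$ but not to $f_u(z)$. Thus
\begin{equation}\label{sandwich}
f_u(z),\qquad f_u(z)\oplus l_u,\qquad f_u(z+v_a)
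\end{equation}
is a growing sequence. Its ends are equal because $\kappa(z)=0$, so
$f_u(z)\oplus l_u=f_u(z)$ by~\eqref{anti}. The points contributing to $f_u(z)$
are dominated by $q$ and are not lost, so they are all counted. Therefore, for
each $u$, adding $l_u$ leaves the aggregate of the counted points unchanged.
\end{proof}

\begin{lemma}\label{sizes}
The batch $X_\emptyset$ has at most $N$ records, and its long coordinates have
$5m^2b$ bits. The other batches of the split together have $O(KN)$ records and
at most $2^{-2mb}N$ groups.
\end{lemma}
\begin{proof}
A path contains at most one light cell, and ranks in a light cell are below
$\theta$. At each of at most $aK$ heavy nodes a record produces $O(1)$ copies.

There are at most $K^aN/\theta\le2^{mb}N/\theta$ heavy cells. Each belongs to
at most $a^{aK}\le2^{m^2b}$ nodes on paths. A node creates at most
$2^a(a+1)^2B^a\le2^{4mb}$ groups. The product is $2^{(m^2+5m)b}N/\theta$, which
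is at most $2^{-2mb}N$ since $m\ge2$.
\end{proof}

\section{Algorithm}

\subsection{Computing a split}

A path may have $aK$ nodes, so we cannot follow it one instruction at a time.
Instead we compute the directions in all cells together. This is possible
because $f_u$ is defined by all data points of a cell, wherever their paths go.
Assume $Kb=O(\log n)$ and $K^a=O(\log n)$.

The first group of instructions builds the tables.

\begin{mdframed}
\begin{enumerate}
\item By $\op{flatmap}$, copy every record once for each shape. By
$\op{total}$, find the size and the least identifier of each cell.
\item By $\op{flatmap}$, let the record with the least identifier in each heavy
cell create an entry $(u,z)$ of weight $e$ for every label $u$ and every
$z\in\{0,\ldots,B\}^a$.
\item By $\op{total}$, add the weight of each data point $d$ of the cell to the
entry $(u,z(d)+v_a)$, where $u$ is its label.
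\item For $i=1,\ldots,a$, sort the entries along the lines in direction $i$ and
apply $\op{sscan}$ with $\oplus$.
\end{enumerate}
\end{mdframed}

Entry $(u,z)$ now holds $f_u(z)$. A table has
$(B+1)^a2^{(m-a)\lambda}\le2^{2mb}\le\theta$ entries, so it is no larger than
its cell.

The second group computes the functions of Lemma~\ref{grid}.

\begin{mdframed}
\begin{enumerate}\setcounter{enumi}{4}
\item By $\op{lookup}$, compare each entry with its neighbours in the grid. By
$\op{total}$ over the labels, find the neighbouring grid points at which $\Phi$
differs.
\item By $O(1)$ lookups of these bits, compute $\kappa(z)$ and the positions
counted by each $\iota_i$. Obtain each $\iota_i$ by a sort and a segmented
prefix sum.
\item By $\op{lookup}$, pass $\kappa(z(x))$ and all $\iota_i(z(x))$ to the
copies from line~1.
\end{enumerate}
\end{mdframed}

The vector $\Phi(z)$ is never stored in one tuple. What a record needs in order
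to know its path is one of $a+2$ symbols for each shape: a direction, or
``light''.

\begin{mdframed}
\begin{enumerate}\setcounter{enumi}{7}
\item Number the shapes from $0$. Multiply the symbol for the $k$-th shape by
$(a+2)^k$, and sum these numbers by $\op{total}$ over the identifier.
\item By $\op{flatmap}$, let each copy decode the path from this sum. If its
shape is on the path, it emits the records prescribed in Section~\ref{split}.
\item Apply $\op{rank}$ to the long coordinates of $X_\emptyset$.
\end{enumerate}
\end{mdframed}

The sum in line~8 has $O(K^a)=O(\log n)$ bits, and new group names have
$O(\log n)$ bits too. By Lemma~\ref{correct}, one $\op{total}$ recovers the
answers. A split is thus a reduction with lists of length $O(K^aN)$.

\subsection{Shortening all coordinates}

A split multiplies the number of records by $O(K)$. In return, each copy either
has at least two coordinates shortened by a factor $\Omega(K)$, or has one
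coordinate shortened all the way to $O(\lambda)$ bits. The latter can happen to
each coordinate only once. This is why the exponent is halved.

Put $\gamma(a)=\max\{0,\lfloor a/2\rfloor-1\}$.

\begin{lemma}\label{shorten}
Let $0<\varepsilon\le1$ be constant. Let $\lambda$ be an integer and $\rho\ge1$
a real, with $h<2^\lambda$, $\rho^\varepsilon\le\lambda$ and
$\rho\lambda=O(\log n)$. Consider a batch of $N$ records in which a set $G$ of
$a$ coordinates have $\rho\lambda$ bits and the others have $\lambda$ bits.

It reduces, with lists of length $O(N\rho^{\gamma(a)+\varepsilon})$, to a batch
in which the coordinates in $G$ have $O(\lambda)$ bits and the others are
copied unchanged from the original records. The constants in these two bounds,
and the number of primitives, depend only on $m$ and $\varepsilon$.
\end{lemma}
\begin{proof}
We use induction on $a$, for all $\varepsilon$ at once. The case $a=0$ is
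trivial, and $a=1$ is Lemma~\ref{compress}. For $a\ge2$ put
\[
R=\lceil2a/\varepsilon\rceil,\qquad K=\lceil\rho^{1/R}\rceil,\qquad
g=\gamma(a)+\varepsilon/2.
\]
Then $K\le\lambda$, $\rho\le K^R\le2^R\rho$ and
$K^a=O(\rho^{\varepsilon/2})=O(\log n)$. We always invoke the induction
hypothesis with $\varepsilon/2$.

We run phases $r=0,\ldots,R-1$. At the start of phase $r$, the current batch
has $N_r=O(NK^{rg})$ records, and its coordinates in $G$ have
$c^rK^{R-r}\lambda$ bits. Here $c$ is a positive integer constant fixed below.
Split this batch with $b=c^rK^{R-r-1}\lambda$, and treat the parts as follows.

\emph{The batch $X_\emptyset$.} It has at most $N_r$ records, and its
coordinates already have $O(b)$ bits.

\emph{Batches $X_E$ with $|E|\ge2$, when $a\ge4$.} The coordinates in
$G\setminus E$ have $Kb$ bits, and all others have $b$ bits. Apply the
induction hypothesis to $G\setminus E$, with $(K,b)$ in place of
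$(\rho,\lambda)$. All coordinates then have $O(b)$ bits. Since
$1+\gamma(a-2)=\gamma(a)$, the lists have length
\[
O\bigl(KN_r\cdot K^{\gamma(a-2)+\varepsilon/2}\bigr)=O(N_rK^g).
\]

\emph{Batches $X_E$ with $|E|\ge2$, when $a\le3$.} Choose $i\in G$ with
$G\setminus E\subseteq\{i\}$, and apply Lemma~\ref{compress} to coordinate $i$.
This uses lists of length $O(KN_r)$. Afterwards all coordinates have $O(b)$
bits, and each group has at most $2^{2mb}$ records. By Lemma~\ref{sizes}, at
most $N_r$ records remain in total.

The union of the batches obtained so far is the current batch of the next
phase. It has $O(N_rK^g)$ records. Its coordinates in $G$ have $cb$ bits, for
an integer $c$ depending only on $m$ and $\varepsilon$. This fixes $c$ and
restores the invariant.

\emph{Batches $X_{\{i\}}$.} Here coordinate $i$ has $2m\lambda$ bits. Apply the
induction hypothesis to $G\setminus\{i\}$, with $\rho'=K^{R-r}$ and
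$\lambda'=2m(2c)^R\lambda$. It applies because the coordinates in
$G\setminus\{i\}$ have $\rho'\lambda'$ bits and
$(\rho')^{\varepsilon/2}\le2^R\lambda\le\lambda'$. The lists have length
\[
O\bigl(KN_r\cdot K^{(R-r)g}\bigr)=O(KN\rho^g)=O(N\rho^{\gamma(a)+\varepsilon}).
\]
All coordinates of the result have $O(\lambda)$ bits, and we set it aside.

The output is the union of the batches set aside and the batch left after the
last phase, whose coordinates in $G$ have $c^R\lambda$ bits. No step alters a
coordinate outside $G$. The splits and compressions use lists of length
$O(K^aN_r)=O(N\rho^{\gamma(a)+\varepsilon})$. There are $R$ phases, each with
at most $2^a$ inductive calls, so the number of primitives is constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We may assume $\varepsilon\le1$. Apply $\op{rank}$ to all coordinates, which
then have $L=\lceil\log n\rceil$ bits. If $h\ge n$, use Lemma~\ref{base}.
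Otherwise $H=\log(h+1)$, and we put
\[
\eta=\varepsilon/m,\qquad\rho=(L/H)^{1-\eta},\qquad
\lambda=\lceil H(L/H)^\eta\rceil.
\]
Then $h<2^\lambda$, $\rho^\eta\le\lambda$ and $L\le\rho\lambda\le2L$. Apply
Lemma~\ref{shorten} to all $m$ coordinates, with $\eta$ in place of
$\varepsilon$, and answer the resulting batch by Lemma~\ref{base}. All lists
have length
\[
O\bigl(n\rho^{\gamma(m)+\eta}\lambda^{m-1}\bigr)
=O\bigl(n(L/H)^{\gamma(m)+m\eta}H^{m-1}\bigr).\qedhere
\]
\end{proof}

\section{Extension to approximate sums}

A growing sum of integers may change often, but its leading digits cannot. It
is enough to let the algorithm compare only these.

\begin{proof}[Proof of Theorem~\ref{approx}]
Let $\sigma(s)$ be the integer $s$ with all but its $k$ leading binary digits
set to zero, and put $\xi=2^{1-k}$. The function $\sigma$ is nondecreasing, and
\begin{equation}\label{close}
s\le s'\ \text{ and }\ \sigma(s)=\sigma(s')\quad\text{imply}\quad
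s\ge(1-\xi)s'.
\end{equation}

Run the algorithm with exact addition, but replace every equality test $s=s'$
on weights by $\sigma(s)=\sigma(s')$. In particular,
$\Phi(z)=(\sigma(f_u(z)))_u$. No group ever has a total weight exceeding that
of the input, which is $n^{O(1)}$. Hence $\sigma$ changes at most
$h=O(2^k\log n)$ times along each growing sequence that is tested. With this
$h$, all bounds on sizes and numbers of bits remain valid. So does
Lemma~\ref{grid}, which assumes nothing else about $\Phi$.

Correctness used the equality of weights in two places. In
Lemma~\ref{compress}, a prefix aggregate is now replaced by an earlier one with
the same value of $\sigma$. In Lemma~\ref{correct}, the ends
of~\eqref{sandwich} now have the same value of $\sigma$, so
$f_u(z)\ge(1-\xi)(f_u(z)+l_u)$ for every relevant label $u$.
By~\eqref{close}, either reduction multiplies each answer by a factor between
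$1-\xi$ and $1$.

These reductions are nested to a depth $J$ that depends only on $m$ and
$\varepsilon$. For $k=\lceil\log(2J/\delta)\rceil$ the overall factor is at
least $(1-\xi)^J\ge1-\delta$. Finally, $H=O(\log(1/\delta)+\log\log n)$. The
bound of Theorem~\ref{main} with $\varepsilon/2$ is
$O(n\log^{\gamma(m)+\varepsilon/2}n\cdot H^{\lceil m/2\rceil})$, and the powers
of $\log\log n$ are absorbed by another factor $\log^{\varepsilon/2}n$.
\end{proof}

With unit weights, this evaluates the empirical distribution function at all
queries with relative error $\delta$, also far in the tails.

\section{Relation to range trees and complexity}

The cells of Section~\ref{split} correspond to nodes of a range tree with
fan-out $B$. A range tree keeps each point in cells of all $K^a$ shapes. We
inspect them all, which is affordable because $K$ is a small power of $\log n$,
but pass only $O(K)$ copies to the next phase.

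Each tuple takes $O(\log n)$ word operations to produce. With comparison
sorting and constant-time operations on $A$, the sequential running time is
therefore $O(\log n)$ times the list length. In the MPC model with $n^{\Omega(1)}$
space per machine, sorts and scans take $O(1)$ rounds~\cite{GSZ}, and our list
lengths become bounds on the total space.

We turn to the lower bound. The point set below is a digital net in the manner
of Faure~\cite{faure}, and the counting follows~\cite{chazelle}.

\begin{proof}[Proof of Theorem~\ref{lower}]
Put $k=\lfloor m/2\rfloor$. Take an integer $\ell\ge k$ and a prime $p$ with
$\ell^{k-1}\le p\le2\ell^{k-1}$. Each polynomial $P$ of degree below $\ell$
over $\mathbb F_p$ defines a point $y\in\mathbb Z^k$. The $\ell$ base-$p$
digits of $y_j$, most significant first, are the coefficients of $P$ in the
basis $1,(X-j),(X-j)^2,\ldots$

Let $s\in\mathbb Z_{\ge0}^k$ have sum $\ell-1$. Fixing the first $s_j$ digits
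of each $y_j$ defines a box, and is the same as fixing $P$ modulo
$\prod_j(X-j)^{s_j}$. So $s$ gives $p^{\ell-1}$ disjoint boxes with $p$ points
each. Boxes for different $s,s'$ share at most one point, since together they
fix $P$ modulo a polynomial of degree $\sum_j\max(s_j,s'_j)\ge\ell$.

The number $M$ of vectors $s$ is $\Theta(\ell^{k-1})$ and at most
$\ell^{k-1}\le p$. The total number $n$ of points and boxes is thus between
$p^\ell$ and $2p^\ell$, and $\ell=\Theta(\log n/\log\log n)$.

Turn $y$ into the data point $(y_1,-y_1,\ldots,y_k,-y_k)$. Turn the integer box
$\prod_j[\alpha_j,\beta_j]$ into the query
$(\beta_1+1,1-\alpha_1,\ldots,\beta_k+1,1-\alpha_k)$. For odd $m$, append $0$
to data points and $1$ to queries. Dominance is then membership in the box.

Let $A$ consist of the sets of at most $p$ data points and an absorbing element
$\top$. The operation is union, with the result $\top$ if the union is too
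large. Its height is $p+1=O(\log^{k-1}n)$. Put $w(d)=\{d\}$.

Every element of $A$ in a tuple created by a primitive is an aggregate of
elements of $O(1)$ earlier tuples. For a scan these are the preceding output
and the current input. As $A$ is idempotent, a generic program with lists of
total length $S$ yields a circuit of $O(S)$ binary unions that computes all
answers from the singletons and the empty set. Keep only the first gate that
computes each new value.

The answer to a box depends on $p$ singletons, so it uses at least $p-1$ gates.
Each of them computes a subset of the box with at least two points. No such
subset lies in another box. Hence there are at least
$(p-1)p^{\ell-1}M=\Omega(n\ell^{k-1})$ gates.
\end{proof}

\section{Summary and future research}

For commutative monoids with an equality test and known polylogarithmic height,
$O(1)$ sorts, scans, zips and flat maps express aggregation over dominated
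points with an expansion factor of
$O(\log^{\lfloor m/2\rfloor-1+\varepsilon}n)$. No generic program achieves an
exponent below $\lfloor m/2\rfloor-1$ for all of them. As the height grows to
$n$, our bound passes gradually into that of Sroka and Tyszkiewicz.

We do not know whether the dependence on $\log h$ is optimal, or whether
$\varepsilon$ can be removed with a constant number of instructions. Our
constant grows quickly with $m$ and $1/\varepsilon$, so the result is mainly
theoretical. The most natural operation left open is maximum over unrestricted
weights: its height is unbounded, although each answer is determined by a
single point.

\end{document}
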